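Claude

*Autonomous unpublished manuscript*

RESEARCH ARTICLE

# The whole-sequence convergence properties of line search SQP methods without a penalty function, with or without a filter, for minimax optimization

## Abstract

In this paper, we determine when a line search SQP method without a penalty function must converge to a single point on a constrained minimax problem whose stationary points need not be isolated. Steps are accepted by a filter or by a funnel. A full step must reduce the objective when its predicted decrease exceeds a multiple of $h^s$, where $h$ is the constraint violation.

We assume bounded iterates and multipliers, bounded model Hessians with a uniform curvature condition, and restoration steps of length $O(h)$. For problems with Łojasiewicz exponent $\theta$, the standard filter method converges to one KKT point, along a path of finite length, if
$$\frac{2\theta}{1+\theta}<s<\frac{1+\theta}{2\theta}.$$
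The funnel needs only the upper bound. Both ranges are exact: outside them there are convex problems and uniformly positive definite model Hessians for which the iterates have no limit.

Under these assumptions, $s=1$ is therefore the only exponent for which the standard filter guarantees convergence on all analytic problems, while the funnel allows every $0<s\le1$. For $s<1/2$, which includes the default exponents of the IPOPT line search, we give a polynomial minimax problem on which the filter method circles forever with identity model Hessians.

## 1 Introduction

We consider the constrained minimax problem
$$
\min_{x\in\mathbb R^n}\ F(x)=\max_{i\in\mathcal I_1}f_i(x)\qquad\text{s.t.}\quad f_i(x)\le0,\ i\in\mathcal I_2, \tag{1}
$$
where the index sets are finite and disjoint and the $f_i$ are smooth. Ordinary nonlinear programming is the case $|\mathcal I_1|=1$.

Sequential quadratic programming (SQP) methods for (1) need a rule for accepting steps. Fletcher and Leyffer [1] replaced the penalty function by a filter, and global convergence was proved in [2, 3]. Wächter and Biegler [4, 5] gave the line search version on which IPOPT is built [6]. Gould and Toint [7] also removed the filter, keeping only a decreasing bound on the constraint violation, called a funnel. A line search funnel method is given in [8].

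These global theorems concern accumulation points. The theorem of [4] shows that all of them are feasible and that at least one is stationary. A modified filter can make all of them stationary [9]. Convergence of the sequence itself is usually deduced from an isolation or second-order assumption, and isolation also appears in the analysis of QP-free methods [10].

Su, Liu and Lu [11] proposed a QP-free method for (1) with neither a penalty function nor a filter, and they stress that they do not assume isolated stationary points. Their line search accepts a step that contracts a residual, or that reduces a modified objective by a multiple of this residual. This raises the question studied here. Can tests that measure progress by the constraint violation force the whole sequence to converge when stationary points are not isolated?

For descent methods, the Łojasiewicz inequality [12, 13] replaces isolation [14, 15]. The closest earlier result is due to Bolte and Pauwels [16], who proved whole-sequence convergence of feasible and penalty-based SQP methods on tame problems. Recent results for splitting methods are in [17, 18]. The convergence proofs in this line of work rest on a function that decreases along the iterates, at least up to controlled errors. A filter provides no such function. We know of no earlier theorem giving a single limit for a filter method without isolation or second-order assumptions.

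We answer the question for the line search rules of [4] and for their funnel counterpart. Under Assumptions A1–A5 below, the answer depends on the switching exponent $s$. With $q=(1+\theta)/(2\theta)$, convergence is guaranteed exactly in the following ranges.

| Acceptance rule | Łojasiewicz exponent $\theta$ | All analytic problems |
|---|---|---|
| Standard filter, margin $\gamma h$ | $1/q<s<q$ | $s=1$ |
| Filter with margin $\gamma h^e$, $0<e\le1$ | $e/q<s<q$ | $e\le s\le1$ |
| Funnel | $0<s<q$ | $0<s\le1$ |

The local theory of [5] requires $s<1/2$, and [6] uses $s=1.1/2.3$. These values lie outside even the widest range for the standard filter, which is $2/3<s<3/2$.

The proof uses a counting argument in place of a merit function. Filter entries with comparable violation have well separated objective values, an observation that underlies the feasibility proofs in [2–4]. The Łojasiewicz inequality confines these values to short intervals. Together, the two facts bound the steps that update the filter and the increases in $F$ that those steps cause.

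The paper is organized as follows. Section 2 describes the algorithm. Section 3 states the assumptions and shows that the algorithm is well defined. Section 4 proves convergence. Section 5 gives the test problems that prove sharpness, and Section 6 concludes.

## 2 Description of algorithm

### Preliminaries

A *multiplier* is a vector $\lambda\ge0$, indexed by $\mathcal I_1\cup\mathcal I_2$, with $\sum_{\mathcal I_1}\lambda_i=1$. Define
$$
h(x)=\max\{0,\ f_i(x):i\in\mathcal I_2\},\qquad L(x,\lambda)=\sum_i\lambda_if_i(x),
$$
$$
E(x,\lambda)=\|\nabla_xL(x,\lambda)\|^2+\sum_{\mathcal I_1}\lambda_i\big(F(x)-f_i(x)\big)+\sum_{\mathcal I_2}\lambda_i|f_i(x)|+h(x).
$$
A point $x$ is a KKT point of (1) if and only if $E(x,\lambda)=0$ for some multiplier. We write $F_k=F(x_k)$ and $h_k=h(x_k)$.

The search direction comes from a KKT triple $(d_k,t_k,\lambda_k)$ of the subproblem
$$
\begin{aligned}
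\min_{d,t}\quad&t+\tfrac12d^TB_kd\\
\text{s.t.}\quad&f_i(x_k)+\nabla f_i(x_k)^Td\le t,\quad i\in\mathcal I_1,\\
&f_i(x_k)+\nabla f_i(x_k)^Td\le0,\quad i\in\mathcal I_2.
\end{aligned}\tag{2}
$$
The predicted decrease is $\Delta_k=F_k-t_k$. We put $\omega_k=\max\{\Delta_k,h_k\}$.

For a step size $\alpha$ and a trial point $\hat x$, the switching condition and the Armijo condition are
$$
\Delta_k>0\quad\text{and}\quad\alpha\Delta_k^{\,b}>\delta h_k^{\,a}, \tag{3}
$$
$$
F(\hat x)\le F_k-\eta\alpha\Delta_k. \tag{4}
$$
The **switching exponent** is $s=a/b$.

The algorithm keeps a set $\mathcal A_k$ of admissible points, starting from $\mathcal A_0=\{h\le\tau_0\}$. Some iterations replace it by a smaller set $\mathcal A_k^+$. There are two versions.

* **Filter:** $\mathcal A_k^+=\{x\in\mathcal A_k:\ h(x)\le\beta h_k\ \text{ or }\ F(x)\le F_k-\gamma h_k^{\,e}\}$. The standard filter has $e=1$.
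* **Funnel:** $\mathcal A_k=\{h\le\tau_k\}$ and $\mathcal A_k^+=\{h\le\beta\tau_k\}$.

### Algorithm A

**Step 0: (Initialization.)** Choose $x_0$ and $\tau_0>0$ with $h(x_0)\le\tau_0$. Choose $\beta\in(0,1)$, $\eta\in(0,\frac12)$, $\gamma,\delta>0$, $a>1$, $b\ge1$ and $e\in(0,1]$. Set $k=0$.

**Step 1: (Search direction.)** Choose a symmetric $B_k$ and solve (2). If the subproblem is inconsistent or is discarded as ill-conditioned, go to Step 3. If $d_k=0$, stop, since $x_k$ is a KKT point.

**Step 2: (Line search.)** Choose $\alpha_k^{\min}\in[0,1]$, positive if $h_k>0$, such that (3) fails for all $0<\alpha<\alpha_k^{\min}$. For $\alpha=1,\frac12,\frac14,\dots$, as long as $\alpha\ge\alpha_k^{\min}$, test $\hat x=x_k+\alpha d_k$.

* **Step 2.1** If (3) and (4) hold and $\hat x\in\mathcal A_k$, accept $\hat x$ and let $\mathcal A_{k+1}=\mathcal A_k$.
* **Step 2.2** If (3) fails and $\hat x\in\mathcal A_k^+$, accept $\hat x$ and let $\mathcal A_{k+1}=\mathcal A_k^+$.

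At the first acceptance, set $x_{k+1}=\hat x$ and $\alpha_k=\alpha$, and go to Step 4. If no point is accepted, go to Step 3.

**Step 3: (Restoration.)** Find $x_{k+1}\in\mathcal A_k^+$ and let $\mathcal A_{k+1}=\mathcal A_k^+$.

**Step 4: (Update.)** Increase $k$ by one and return to Step 1.

**Remark 2.1** An iteration accepted in Step 2.1 is an *F-iteration*. All others are *H-iterations*. An H-iteration is *regular* if it reaches Step 2. By construction, $x_k\in\mathcal A_k$ and the sets $\mathcal A_k$ decrease. Moreover, $\mathcal A_k$ contains every $x$ with $F(x)\le F_k$ and $h(x)\le h_k$.

**Remark 2.2** With the standard filter these are the acceptance rules of [4], applied to (1), up to the convention on the boundary of the filter. Our $a$ and $b$ are called $s_\theta$ and $s_f$ there.

**Remark 2.3** Second-order corrections may be added. A rejected trial point may be followed by a point within $O(\alpha^2\|d_k\|^2)$ of it, tested in the same way. Lemma 3.2 holds for such points, and the proofs are unchanged.

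## 3 Implementation of algorithm

**Assumption A1** There are $m_1,m_2>0$ such that $\|B_k\|\le m_2$ and $d_k^TB_kd_k\ge m_1\|d_k\|^2-m_2h_k$ whenever Step 2 is reached. Bounded, uniformly positive definite matrices satisfy this.

**Assumption A2** The $f_i$ are twice continuously differentiable, and the iterates lie in a compact set $\Omega$.

**Assumption A3** There are $\Lambda,\bar h>0$ such that $\|\lambda_k\|_1\le\Lambda$ whenever Step 2 is reached, and Step 1 passes directly to Step 3 only if $h_k\ge\bar h$.

**Assumption A4** Restoration succeeds, with $\|x_{k+1}-x_k\|\le m_3h_k$ for a constant $m_3$.

**Assumption A5** (Łojasiewicz exponent $\theta\in[\frac12,1)$.) There are a nonempty finite set $V\subset\mathbb R$ and a constant $m_4$ such that
$$
\operatorname{dist}(F(x),V)\le m_4\,E(x,\lambda)^{1/(2\theta)}
$$
for all $x\in\Omega$ and all multipliers with $\|\lambda\|_1\le\Lambda$.

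**Remark 3.1** A3 and A4 can be met if the $B_k$ are bounded and uniformly positive definite, (1) is feasible, and the Mangasarian–Fromovitz condition holds at the feasible points of $\Omega$. Near these points the linearized constraints have a uniform Slater point, which bounds $\lambda_k$. So A3 holds if (2) is discarded exactly when it is inconsistent or $h_k\|\lambda_k\|_1$ exceeds a fixed positive number. A nearest feasible point satisfies A4 by Robinson's error bound [19].

We write $X\lesssim Y$ if $X\le CY$ with a constant independent of the iteration and the step size. We often use that $X^u\lesssim X^v$ when $X\ge0$ is bounded and $u\ge v$.

**Lemma 3.1** If the $f_i$ are all real analytic, or all $C^2$ and semialgebraic, then A5 holds for some $\theta\in[\frac12,1)$.

*Proof.* Put
$$
\Psi(x,t,\zeta)=t+\sum_{\mathcal I_1}\zeta_i^2(f_i(x)-t)+\sum_{\mathcal I_2}\zeta_i^2f_i(x).
$$
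The Łojasiewicz inequality [12, 13] states that every point $P$ has a neighborhood on which $|\Psi-\Psi(P)|^{\theta_P}\le C_P\|\nabla\Psi\|$, for some $\theta_P\in(0,1)$.

Cover the compact set of points $(x,F(x),\sqrt\lambda)$, with $x$ and $\lambda$ as in A5, by finitely many such neighborhoods. Let $V$ be the set of values of $\Psi$ at their centers, and let $\theta$ be the largest of $\frac12$ and their exponents. Then $\operatorname{dist}(\Psi,V)\lesssim\|\nabla\Psi\|^{1/\theta}$ on this compact set.

At such a point, $\partial_t\Psi=0$ and $|\Psi-F|\le E$. Since the $f_i$ are bounded on $\Omega$,
$$
\|\nabla\Psi\|^2=\|\nabla_xL\|^2+4\sum_{\mathcal I_1}\lambda_i(F-f_i)^2+4\sum_{\mathcal I_2}\lambda_if_i^2\lesssim E.
$$
Hence $\operatorname{dist}(F,V)\lesssim E+E^{1/(2\theta)}\lesssim E^{1/(2\theta)}$. ∎

**Lemma 3.2** Assume A1–A3. Over the iterations that reach Step 2, $d_k$ and $\omega_k$ are bounded, and
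$$
\|d_k\|^2+E(x_k,\lambda_k)\lesssim\omega_k,\qquad-\Delta_k\lesssim h_k. \tag{5}
$$
In particular $\omega_k>0$. There is $K\ge1$ such that every trial point satisfies
$$
\begin{gathered}
\|\hat x-x_k\|\lesssim\alpha\sqrt{\omega_k},\\
F(\hat x)\le F_k-\alpha\Delta_k+K\alpha^2\omega_k,\qquad h(\hat x)\le(1-\alpha)h_k+K\alpha^2\omega_k.
\end{gathered}\tag{6}
$$

*Proof.* We omit the index $k$. The KKT conditions of (2) show that $\lambda$ is a multiplier, that $Bd=-\nabla_xL$, and that
$$t=\sum_i\lambda_i(f_i+\nabla f_i^Td)=L-d^TBd.$$
The vector $\nabla_xL$ is bounded, so $d^TBd\lesssim\|d\|$. By A1, $d$ is bounded, and hence so are $t$ and $\omega$.

For $i\in\mathcal I_2$ we have $-f_i\ge|f_i|-2h$. Therefore
$$
\Delta=F-L+d^TBd\ \ge\ m_1\|d\|^2+\sum_{\mathcal I_1}\lambda_i(F-f_i)+\sum_{\mathcal I_2}\lambda_i|f_i|-(m_2+2\Lambda)h.
$$
Together with $\|\nabla_xL\|\le m_2\|d\|$, this proves (5). The bounds (6) follow from (5), the constraints of (2), and
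$$
f_i(x+\alpha d)=(1-\alpha)f_i+\alpha(f_i+\nabla f_i^Td)+O(\alpha^2\|d\|^2).\qquad∎
$$

The next lemma is a quantitative form of an argument in [4].

**Lemma 3.3** Assume A1–A3, and let $N=\max\{1,(b-1)/(a-1)\}$. Every H-iteration has $h_k>0$. Every regular H-iteration has $\omega_k^N\lesssim h_k$.

*Proof.* If $h_k=0$ and the algorithm does not stop, then Step 2 is reached by A3, and $\Delta_k=\omega_k>0$. So (3) holds for all $\alpha>0$, and the iteration is not an H-iteration.

Now consider a regular H-iteration. The bound is clear if $\omega_k=h_k$, so let $\omega_k=\Delta_k>h_k$. Let $\hat\alpha$ be the largest power of $\frac12$ not exceeding $(1-\eta)h_k/(K\Delta_k)$, a number smaller than one.

By (6), the trial point for $\hat\alpha$ satisfies (4) and $h(\hat x)\le h_k$, so it lies in $\mathcal A_k$. If (3) held for $\hat\alpha$, it would hold for all larger step sizes, and the search would end in Step 2.1. Hence (3) fails for $\hat\alpha$, which gives
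$$h_k\Delta_k^{b-1}\lesssim\hat\alpha\Delta_k^b\le\delta h_k^a.$$
Thus $\omega_k^{b-1}\lesssim h_k^{a-1}$. ∎

**Theorem 3.1** Under A1–A4, every iteration of Algorithm A ends after finitely many trials. Each $\mathcal A_k$ contains a set $\{h\le\tau\}$ with $\tau>0$.

*Proof.* The second statement holds because every earlier H-iteration has positive violation. If $h_k>0$, the search is finite because $\alpha_k^{\min}>0$. If $h_k=0$, then (3) holds for all $\alpha>0$. By (6), every sufficiently small $\alpha$ is then accepted in Step 2.1. ∎

## 4 Convergence of algorithm

In the four lemmas below, A1–A5 hold and the algorithm does not stop. Put
$$
q=\frac{1+\theta}{2\theta}\in(1,\tfrac32],\qquad\ell_k=\|x_{k+1}-x_k\|.
$$
By A5 and (5), every iteration that reaches Step 2 satisfies
$$
\operatorname{dist}(F_k,V)\lesssim\omega_k^{1/(2\theta)}. \tag{7}
$$

**Lemma 4.1**

(i) In the filter version, let $\chi>0$ and let $J$ be an interval of length $|J|$. At most $1+|J|/(\gamma(\beta\chi)^e)$ H-iterations satisfy $\beta\chi<h_k\le\chi$ and $F_k\in J$.

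(ii) In both versions, for each $\chi>0$ only finitely many H-iterations have $h_k\ge\chi$. In particular, all but finitely many H-iterations are regular.

*Proof.* Let $k<k'$ be two iterations counted in (i). Then $x_{k'}\in\mathcal A_k^+$ and $h_{k'}>\beta\chi\ge\beta h_k$. Hence
$$F_{k'}\le F_k-\gamma h_k^e<F_k-\gamma(\beta\chi)^e.$$
This proves (i). It also proves (ii) for the filter, since $F_k$ and $h_k$ are bounded. For the funnel, the $j$-th H-iteration has $h_k\le\beta^{j-1}\tau_0$. The last claim follows from A3. ∎

**Lemma 4.2** Let $\nu=\max\{0,e/s-1\}$. For every regular H-iteration there is $\sigma_k>0$ such that
$$
\ell_k\lesssim\frac{\sigma_k}{\sqrt{\omega_k}},\qquad F_{k+1}-F_k\lesssim\sigma_k,\qquad\sigma_k\le\omega_k,\qquad\sigma_k\lesssim h_k^e\,\omega_k^{-\nu}. \tag{8}
$$

*Proof.* Take $\sigma_k=h_k$ for a restoration step, and $\sigma_k=\alpha_k\omega_k$ for a step accepted in Step 2.2. The first three bounds follow from A4, (5), (6), the boundedness of $\omega_k$ and the Lipschitz continuity of $F$ on $\Omega$.

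The fourth bound is clear if $\sigma_k\le h_k$. Otherwise the step was accepted in Step 2.2 with $\omega_k=\Delta_k>0$. The failure of (3) then gives $\alpha_k\le\delta h_k^a\omega_k^{-b}$. Since $\alpha_k\le1$ and $e/a<1$,
$$
\sigma_k\le\alpha_k^{e/a}\omega_k\lesssim h_k^e\,\omega_k^{1-e/s}\lesssim h_k^e\,\omega_k^{-\nu}.\qquad∎
$$

Suppose now that $s<q$. Then $\kappa=\theta\max\{1,2s-1\}$ is smaller than one. Define the increasing continuous function
$$
\psi(v)=\int_0^v\operatorname{dist}(u,V)^{-\kappa}\,du.
$$
Since $V$ is finite, every interval $J$ satisfies
$$
\int_J\operatorname{dist}(u,V)^{-\kappa}\,du\lesssim|J|^{1-\kappa}. \tag{9}
$$
The F-iterations are handled by the usual Łojasiewicz estimate [14, 15], with the exponent changed from $\theta$ to $\kappa$.

**Lemma 4.3** If $s<q$, every F-iteration satisfies $\ell_k\lesssim\psi(F_k)-\psi(F_{k+1})$.

*Proof.* Condition (3) gives $\Delta_k>\delta^{1/b}h_k^s$. Considering the cases $\omega_k=\Delta_k$ and $\omega_k=h_k$, we obtain $\Delta_k\gtrsim\omega_k^{\max\{1,s\}}$.

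By (4), the interval $[F_{k+1},F_k]$ contains $[F_k-\eta\alpha_k\Delta_k,F_k]$. The latter has length at most $\omega_k$. By (7), its points are within $O(\omega_k^{1/(2\theta)})$ of $V$. Since $\kappa/(2\theta)=\max\{1,s\}-\frac12$,
$$
\psi(F_k)-\psi(F_{k+1})\gtrsim\alpha_k\Delta_k\,\omega_k^{-\kappa/(2\theta)}\gtrsim\alpha_k\sqrt{\omega_k}\gtrsim\ell_k.\qquad∎
$$

The H-iterations may increase $F$, and $\psi$ magnifies increases that occur near $V$. The next lemma shows that their total effect is finite.

**Lemma 4.4** Suppose that $e/q<s<q$ in the filter version, or that $s<q$ in the funnel version. Then
$$
\sum_{\text{H-iterations}}\Big(\ell_k+\max\{0,\psi(F_{k+1})-\psi(F_k)\}\Big)<\infty.
$$

*Proof.* By Lemma 4.1(ii), it suffices to sum over regular H-iterations.

*Case 1: the funnel.* Along the H-iterations, $h_k$ is bounded by a geometrically decreasing sequence. By Lemma 3.3, so is $\omega_k$. By (8) and (9), the term with index $k$ is $O(\omega_k^{1/2}+\omega_k^{1-\kappa})$. Hence the sum is finite.

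*Case 2: the filter.* Let $\bar\omega=\sup_k\omega_k$. For integers $i,j\ge0$, put $\chi=\beta^i\bar\omega$ and $\rho=2^{-j}\bar\omega$. Let $\mathcal C_{ij}$ be the set of regular H-iterations with
$$
\beta\chi<h_k\le\chi,\qquad\rho/2<\omega_k\le\rho.
$$
These sets partition the regular H-iterations. By Lemma 3.3, for each $j$ only $O(j+1)$ of them are nonempty. The constants below do not depend on $i$ or $j$.

We first bound the lengths. By (7), the values $F_k$ with $k\in\mathcal C_{ij}$ lie in $|V|$ intervals of length $O(\rho^{1/(2\theta)})$. Lemma 4.1(i) gives
$$|\mathcal C_{ij}|\lesssim1+\rho^{1/(2\theta)}\chi^{-e}.$$
Using both bounds on $\sigma_k$ in (8), we get
$$
\sum_{\mathcal C_{ij}}\ell_k\lesssim\big(1+\rho^{1/(2\theta)}\chi^{-e}\big)\frac{\min\{\rho,\chi^e\rho^{-\nu}\}}{\sqrt\rho}\le\rho^{1/2}+\rho^{\,q-1-\nu}. \tag{10}
$$

Next consider the intervals $[F_k,F_{k+1}]$ with $k\in\mathcal C_{ij}$ and $F_{k+1}>F_k$. By (8), each has length at most $C\chi^e\rho^{-\nu}$. If such an interval contains a given number $v$, then $F_k\in[v-C\chi^e\rho^{-\nu},v]$. By Lemma 4.1(i), every $v$ therefore belongs to $O(1+\rho^{-\nu})=O(\rho^{-\nu})$ of these intervals.

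Each interval also has length $O(\rho)$. By (7), all of them lie within $O(\rho^{1/(2\theta)})$ of $V$. Integrating $\operatorname{dist}(\cdot,V)^{-\kappa}$ over them and using (9) gives
$$
\sum_{\mathcal C_{ij}}\max\{0,\psi(F_{k+1})-\psi(F_k)\}\lesssim\rho^{(1-\kappa)/(2\theta)-\nu}. \tag{11}
$$

The hypothesis $e/q<s$ gives $\nu<q-1$, so both exponents in (10) are positive. If $s\le1$, then $\kappa=\theta$ and the exponent in (11) is $q-1-\nu>0$. If $s>1$, then $\nu=0$ and that exponent is positive because $\kappa<1$.

The whole sum is thus $O\big(\sum_j(j+1)2^{-\varepsilon j}\big)$ for some $\varepsilon>0$. ∎

**Theorem 4.1** Assume A1–A5. Suppose that $e/q<s<q$ in the filter version, or that $0<s<q$ in the funnel version. Then Algorithm A either stops at a KKT point of (1), or
$$\sum_k\|x_{k+1}-x_k\|<\infty$$
and $x_k$ converges to a KKT point of (1).

*Proof.* The sequence $\psi(F_k)$ is bounded. It increases only at H-iterations, and its increases are summable by Lemma 4.4. Hence its decreases are summable too. Lemmas 4.3 and 4.4 now give $\sum\ell_k<\infty$, so $x_k$ has a limit $x^*$.

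It remains to find a subsequence along which $\omega_k\to0$. Indeed, (5) and the boundedness of $\lambda_k$ then give a multiplier $\lambda^*$ with $E(x^*,\lambda^*)=0$.

*Case 1: there are infinitely many H-iterations.* Along them $h_k\to0$ by Lemma 4.1(ii). So $\omega_k\to0$ along them by Lemma 3.3.

*Case 2: all late iterations are F-iterations.* Then $\mathcal A_k$ is eventually constant and contains $\{h\le\tau\}$ for a fixed $\tau>0$. By (4), $\alpha_k\Delta_k\to0$. By (3) and $b\ge1$, also $h_k\to0$.

Suppose that $\omega_k\ge\varepsilon>0$ for all large $k$. Then eventually $\Delta_k=\omega_k$, and $\alpha_k\to0$. Fix a power $\hat\alpha$ of $\frac12$ with
$$K\hat\alpha\le1-\eta,\qquad K\hat\alpha^2\sup_k\omega_k\le\tau/2.$$
For large $k$, condition (3) holds for $\hat\alpha$. By (6), the corresponding trial point satisfies (4) and lies in $\mathcal A_k$. Hence $\alpha_k\ge\hat\alpha$, a contradiction. ∎

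The next two theorems show that the ranges cannot be enlarged. They are proved in Section 5.

**Theorem 4.2** Fix $\theta\in[\frac12,1)$ and the parameters of Algorithm A. Suppose that $s\ge q$, or that the filter is used and $s\le e/q$. Then there are a convex problem (1) in $\mathbb R^4$ and a run of Algorithm A with the following properties.

* A1–A5 hold with exponent $\theta$, and the $B_k$ are uniformly positive definite.
* There is one constraint, and its gradient never vanishes.
* Every full step is accepted.
* The accumulation points of $x_k$ fill a line segment.

**Theorem 4.3** Fix any parameters of the standard filter version with $s<\frac12$. There are a polynomial problem (1) in $\mathbb R^6$ and a run satisfying A1–A5, with $B_k=I$ for all $k$, in which every full step is accepted and the accumulation points fill a circle.

**Corollary 4.1** If $e\le s\le1$ in the filter version, or $0<s\le1$ in the funnel version, then every run satisfying A1–A4 on an analytic or semialgebraic problem stops at or converges to a KKT point. For every other $s$, some run satisfying A1–A4 on a polynomial problem has no limit.

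The first statement follows from Lemma 3.1 and Theorem 4.1, since $q>1$. The second is proved in Section 5.

## 5 Test problems

The following runs are analysed exactly. None of them uses restoration.

The first two problems share a construction. Let $p=1/(1-\theta)\ge2$, so that $2q=2+1/(p-1)\le3$. The variables are $x=(u,y,w,z)$. For a constant $M>0$ to be chosen, prescribe
$$
u_k=\sin(\log k),\qquad y_k=\frac{(-1)^k}{k},\qquad w_k=Mk^{-1/(p-1)}. \tag{12}
$$
The run starts at an index $k_0$, taken large after all other constants are fixed. In both problems we will have $z_k\to0$ and $z_{k+1}-z_k=O(k^{-3})$. The accumulation points therefore fill the segment $[-1,1]\times\{(0,0,0)\}$.

Put $d_k=x_{k+1}-x_k$ and $G_k=(0,2y_k,pw_k^{p-1},0)$. Both vectors have norm $O(1/k)$, and $-G_k^Td_k=(4+o(1))k^{-2}$. Define
$$
B_k=I-\frac{d_kd_k^T}{\|d_k\|^2}+\frac{G_kG_k^T}{-G_k^Td_k}.
$$
This matrix is positive definite and satisfies $B_kd_k=-G_k$. Its trace is bounded, and its determinant $-G_k^Td_k/\|d_k\|^2$ is bounded away from zero. So the $B_k$ are bounded and uniformly positive definite.

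With $P=M^p/\theta$, we also have
$$
\begin{aligned}
w_k^p-w_{k+1}^p&=(P+o(1))k^{-2q},\\
pw_k^{p-1}(w_k-w_{k+1})&=(P+o(1))k^{-2q}.
\end{aligned}\tag{13}
$$

### Test problem 1 (filter, $s\le e/q$)

Choose $r\in[2q/e,\,2/s]$, so that $r>2$. Choose $D>0$ with $\delta^{1/b}D^s\ge5$. Consider
$$
\min\ y^2+|w|^p\qquad\text{s.t.}\quad g(x)=D|y|^r-z\le0.
$$
Since $\partial_zL$ is minus the constraint multiplier, that multiplier is at most $\sqrt E$. Hence $\|\nabla F\|\lesssim\sqrt E$ on bounded sets, and
$$F\lesssim E+E^{p/(2p-2)}\lesssim E^{1/(2\theta)}.$$
Thus A5 holds with $V=\{0\}$.

Take $z_k=0$, so that $h_k=Dk^{-r}$. Since $(y_{k+1}-y_k)/y_k<-1$,
$$g(x_k)+\nabla g(x_k)^Td_k\le(1-r)h_k<0.$$
Also $\nabla F(x_k)=G_k$. So $d_k$ is the solution of (2), with constraint multiplier zero.

For large $k$ we have $\Delta_k\le5k^{-2}\le\delta^{1/b}h_k^s$, because $rs\le2$. So (3) fails for $\alpha=1$.

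Choose $M$ with $P\ge2\gamma D^e$. By (13) and $re\ge2q$,
$$F_k-F_{k+1}\ge\tfrac12Pk^{-2q}\ge\gamma h_k^e.$$
Since $F_k$ and $h_k$ decrease, $x_{k+1}$ also satisfies all earlier filter conditions and $h\le\tau_0$. Every full step is accepted in Step 2.2.

### Test problem 2 (filter or funnel, $s\ge q$)

Consider
$$
\min\ z+|w|^p\qquad\text{s.t.}\quad g(x)=y^2-z\le0.
$$
With constraint multiplier $\lambda$,
$$E\ge4\lambda^2y^2+p^2|w|^{2p-2}+(1-\lambda)^2+\lambda|g|.$$
If $E\le\frac14$, then $\lambda\ge\frac12$. Hence $y^2+|g|\lesssim E$ and $|w|^p\lesssim E^{1/(2\theta)}$. Since $F=y^2+|w|^p-g$, we get $|F|\lesssim E^{1/(2\theta)}$. For $E>\frac14$ the same bound holds on bounded sets. Thus A5 holds with $V=\{0\}$.

Take $z_k=2y_{k-1}y_k-y_{k-1}^2$. Then $g(x_k)+\nabla g(x_k)^Td_k=0$ and $\nabla F(x_k)+\nabla g(x_k)=G_k$. So $d_k$ is the solution of (2), with constraint multiplier one. For large $k$,
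$$h_k=(y_k-y_{k-1})^2\le5k^{-2},\qquad0\le z_{k+1}-z_k\le7k^{-3}.$$

Choose $M$ with $P\ge70$ and $0.8P>\delta^{1/b}5^s$. By (13) and $2q\le3$, both $\Delta_k$ and $F_k-F_{k+1}$ lie between $0.8Pk^{-2q}$ and $1.1Pk^{-2q}$. Hence (4) holds for $\alpha=1$. Since $s\ge q$, (3) holds as well.

The set $\mathcal A_k$ never changes and $h_k$ decreases. Every full step is therefore accepted in Step 2.1. This completes the proof of Theorem 4.2. ∎

*Proof of the second statement of Corollary 4.1.* As $p\to\infty$, we have $q\to1$. If $s>1$, use Test problem 2 with a large even $p$.

If the filter is used and $s<e$, take $p$ even and so large that $[2q/e,2/s]$ contains an $r$ for which $j=(p-1)(r-2)$ is a positive even integer. In Test problem 1, replace $|y|^r$ by $y^2(w/M)^j$. The values $h_k$ do not change. Since $w_k$ decreases, the linearized constraint value is at most $-h_k$. The rest of the argument is the same, and the data are polynomial. ∎

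### Test problem 3 (standard filter, $s<\frac12$, $B_k=I$)

Here the iterates oscillate across a valley, and the oscillation causes a slow drift. A second-order drift of this kind is known for gradient descent [20]. We use the minimax structure to make the drift rotate.

Let $x=(\xi,w,y,z)\in\mathbb R^2\times\mathbb R^2\times\mathbb R\times\mathbb R$. Let $Q$ be the rotation of the plane by a right angle, and let $v_1,\dots,v_4$ be the vectors $(\pm1,0)$ and $(0,\pm1)$. Define
$$
c(x)=w+y^2Q\xi,\qquad f_i(x)=y^2-\tfrac14y^4+(v_i-\xi)^Tc(x),\quad i=1,\dots,4.
$$
The problem is
$$
\min\ F(x)=y^2-\tfrac14y^4+\|c(x)\|_\infty-\xi^Tc(x)\qquad\text{s.t.}\quad y^4/\gamma-z\le0.
$$

*Proof of Theorem 4.3.* Consider a point with
$$
z=0,\qquad\|\xi\|\le\tfrac1{40},\qquad\|c-4y^2Q\xi\|\le\tfrac12y^4,\qquad0<|y|\le\bar y, \tag{14}
$$
where $\bar y$ is small. All $O(\cdot)$ terms below are uniform on this set.

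*The subproblem.* Let $\pi\in\mathbb R^2$ solve
$$
\big[(1+y^4)I+4y^2(Q\xi)(Q\xi)^T\big]\pi=(c-4y^2Q\xi)+2y^4Q\xi+y^2Qc.
$$
Then $\pi=O(y^4)$. Define $d$ by
$$
d_\xi=c-y^2Q^T\pi,\qquad d_w=-\pi,\qquad d_y=-2y+y^3-2y(Q\xi)^T\pi,\qquad d_z=0.
$$
The equation for $\pi$ says that the linearization of $c$ vanishes:
$$
c+d_w+2y\,d_y\,Q\xi+y^2Qd_\xi=0. \tag{15}
$$
So the linearizations of the four $f_i$ are equal at $d$.

Since $\|\xi+\pi\|_1<1$, there are convex weights $\lambda_i$ with $\sum\lambda_iv_i=\xi+\pi$. Differentiation shows that $d=-\sum\lambda_i\nabla f_i$. The linearized constraint value $(y^4+4y^3d_y)/\gamma$ is negative. Hence $d$ is the solution of (2) with $B_k=I$, and the constraint multiplier is zero.

*The full step.* Mark values at $x+d$ by a plus sign. We have $d_y=-2y+y^3+O(y^5)$, and
$$
y_+^2=y^2-2y^4+O(y^6),\qquad\xi_+=\xi+4y^2Q\xi+O(y^4). \tag{16}
$$
Subtracting (15) from $c_+$ gives
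$$
c_+=d_y^2\,Q\xi+(y_+^2-y^2)Qd_\xi=(4y^2-4y^4)Q\xi+O(y^6). \tag{17}
$$
Since $Q^2=-I$, it follows that
$$c_+-4y_+^2Q\xi_+=y^4(4Q\xi+16\xi)+O(y^6).$$
The norm of this vector is at most $0.42y^4+O(y^6)\le\frac12y_+^4$. So all conditions in (14) persist, except possibly the bound on $\xi$, which is treated below.

*Acceptance.* By (14) and (17), $\|c_+-c\|\le0.6y^4+O(y^6)$. Also $|d_\xi^Tc_+|\le0.01y^4+O(y^6)$. Therefore
$$
F_+-F\le-2y^4+(1+\|\xi\|)\|c_+-c\|+|d_\xi^Tc_+|+O(y^6)\le-y^4=-\gamma h.
$$
The predicted decrease is $O(y^2)$, while $h=y^4/\gamma$. Since $b>2a$, condition (3) fails for small $\bar y$. Both $F$ and $h$ decrease, so the earlier filter conditions remain satisfied. The full step is accepted in Step 2.2.

*The orbit.* Start from a point satisfying (14), with $\|\xi_0\|=\frac1{50}$ and $|y_0|$ small. As long as (14) holds, (16) gives $y_{k+1}^2\le y_k^2-y_k^4$. Hence $\sum y_k^4\le y_0^2$.

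Since $\xi^TQ\xi=0$, we also have $\|\xi_{k+1}\|^2=\|\xi_k\|^2+O(y_k^4)$. For small $|y_0|$, the norm $\|\xi_k\|$ therefore stays in $[\frac1{100},\frac1{40}]$ and converges. So (14) holds for all $k$, and $y_k$ and $w_k$ tend to zero.

By (16), $y_{k+1}^{-2}\le y_k^{-2}+3$, so $\sum y_k^2=\infty$. The polar angle of $\xi_k$ advances by $4y_k^2+O(y_k^4)$ at each step. These increments tend to zero and have an infinite sum. Hence the accumulation points fill a circle. A1–A4 hold by construction, and A5 holds by Lemma 3.1. ∎

**Remark 5.1** In this run $h_k$ decreases and $F_k-F_{k+1}\ge\gamma h_k$. So $F+\delta'h^2$ falls by at least $\gamma h_k$ at every step, for every $\delta'\ge0$. A decrease test of the form used in [11], with $h$ as the residual, therefore does not by itself force convergence. The run is not a run of the algorithm of [11], whose direction and residual are different.

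## 6 Conclusion

Under Assumptions A1–A5, we have found the exact switching exponents for which line search filter and funnel SQP methods are guaranteed to converge to a single KKT point. The result needs no isolation, strict complementarity or second-order sufficiency.

On analytic problems, the standard filter has this guarantee only for $s=1$. A smaller exponent can be kept by widening the filter margin to $\gamma h^s$, or by replacing the filter with a funnel. This gives a reason other than storage for working without a filter.

The results concern Algorithm A. They do not cover trust-region variants or the IPOPT software itself. The counterexamples use prescribed or identity matrices, and we do not know whether the same failures occur with BFGS updates.
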